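\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\hal}{\hat{\alpha}}
\newcommand{\bal}{\bar{\alpha}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}

\title{Burg Divergence Determines the Communication Cost\\
of OLS Regression on Data Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a data set with $d$ features is partitioned among $k$ workers,
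averaging local least squares estimators incurs an excess loss
proportional to the average Burg divergence $\Delta$ between the subset
covariances. We determine how many vectors the workers must exchange
with a server to remove this loss. In a query model that includes
gradients, local solves, proximal steps and Gaussian sketches, the answer
for $T$ rounds is
\[
k+\min\{\,d,\ k^{2/3}\Delta^{1/3}+\Delta/T^2\,\},
\]
up to logarithmic factors in the numbers of vectors and rounds. The
condition number of the data plays no role. The upper bound comes from
sketching the differences between local Cholesky factors, and improves
polynomially on both sketch-and-precondition and conjugate gradients with
averaged local solves. The lower bound holds for randomized protocols at
constant accuracy. It rests on an exact formula for the posterior mean of
the resolvent of a random unitary matrix.
\end{abstract}

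\section{Introduction}

Distributed sketching solves an ordinary least squares (OLS) problem by
giving each of $k$ workers a small problem and averaging their answers
\cite{bp}. Yang, Garner, Shafaei and Lan \cite{ygsl} let each worker use
only its own subset of the rows, and computed the resulting excess loss
exactly. It contains a term $\sigma^2\Delta$, where $\Delta$ is the average
Burg divergence between subset covariances. Larger sketches do not reduce
this term. Their result raises the question of what it costs to recover
the accuracy of the full OLS estimator, and whether $\Delta$ also governs
that cost.

Two existing approaches work for arbitrarily conditioned data. The first
collects a sketch of all the data and uses it as a preconditioner. It
exchanges $\tilde O(k+d)$ vectors \cite{ghadiri}, see also \cite{vww}, and
gains nothing from similarity between subsets. The second uses the average
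of the local inverses as a preconditioner, as in DANE and GIANT
\cite{dane,giant}. With conjugate gradients, the argument of Spielman and
Woo \cite{sw} gives $\tilde O(1+\Delta^{1/3})$ rounds, hence
$\tilde O(k+k\Delta^{1/3})$ vectors. (Cube-root rates under a trace bound
are also known for a single machine \cite{liu}.) A third line of work
obtains optimal rates when local Hessians are close in the Euclidean
operator norm \cite{as,lin}. Those rates involve the smallest eigenvalue
of the Hessian, and can be arbitrarily large at a fixed $\Delta>0$.

We show that $\tilde O(k+k^{2/3}\Delta^{1/3})$ vectors suffice, and we
characterize the whole tradeoff between vectors and rounds. The protocol
uses sketches with far fewer than $d$ vectors, because it sketches only
the differences between subsets. The matching lower bound is for the query
model of Section~\ref{sec:model} and for worst-case labels. It is not a
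lower bound for arbitrary encodings of the data into bits.

\section{Preliminaries}

We follow the notation of \cite{ygsl}. The sample matrix
$X\in\R^{n\times d}$ and the label vector $Y\in\R^n$ are split by rows into
$(X_1,Y_1),\dots,(X_k,Y_k)$, where $k\ge2$ and each $X_i\in\R^{p\times d}$
has rank $d$. Let
\begin{equation}
L(\al)=\|X\al-Y\|^2,\qquad L_i(\al)=\|X_i\al-Y_i\|^2,
\end{equation}
with minimizers $\hal_*$ and $\hal_i$, and let
$\bal=\frac1k\sum_i\hal_i$. Define
\begin{equation}
A_i=X_i^\top X_i=R_i^\top R_i,\qquad
A=\frac1k\sum_{i=1}^kA_i=R^\top R,\qquad
H=\frac1k\sum_{i=1}^kA_i^{-1},
\end{equation}
where $R_i$ and $R$ are Cholesky factors, that is, upper triangular with
positive diagonal. Then
\begin{equation}\label{eq:normal}
A\hal_*=b:=\frac1k\sum_{i=1}^kA_i\hal_i,\qquad
L(\al)-L(\hal_*)=k\|R(\al-\hal_*)\|^2 .
\end{equation}
The letters $c$ and $C$ denote positive absolute constants, which may
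change between uses. The letter $g$, with or without decorations, denotes
a standard Gaussian vector.

\subsection{Subset Divergence and Cholesky Factors}

The divergence measure of \cite{ygsl} is
\begin{equation}
D=\frac1{k^2}\sum_{i,j=1}^k\tr(A_iA_j^{-1})=\tr(AH),
\end{equation}
and they show that $D-d$ is the average Burg divergence. From now on,
$\Delta$ is a given upper bound on $D-d$. Matrix inversion is operator
convex, so $H\succeq A^{-1}$. Since $\tr(RHR^\top-I)=D-d$, we get
\begin{equation}\label{eq:H}
I\preceq RHR^\top\preceq(1+\Delta)I .
\end{equation}
Write $J(B,B')=\tr(BB'^{-1})+\tr(B'B^{-1})-2d$ for the symmetrized Burg
divergence. Direct substitution gives
\begin{equation}\label{eq:J}
\frac1k\sum_iJ(A_i,A)=D-d,\qquad
\frac1{k^2}\sum_{i,j}J(A_i,A_j)=2(D-d).
\end{equation}

The next lemma says that Cholesky factors computed separately are
automatically aligned. It is a Gaussian form of Talagrand's transport
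inequality for triangular maps \cite{talagrand}.

\begin{lemma}\label{lem:align}
If $B,B'\succ0$ have Cholesky factors $R_B,R_{B'}$, then
\[
\|R_BR_{B'}^{-1}-I\|_F^2+\|R_{B'}R_B^{-1}-I\|_F^2\le J(B,B').
\]
\end{lemma}

\subsection{Query Model}\label{sec:model}

Worker $i$ holds $(X_i,Y_i)$, and the server holds no data. A protocol
opens with each worker reporting $\hal_i$ and $L_i(\hal_i)$. It then
proceeds in rounds. In a round the server sends any number of
\emph{queries}, chosen from its random seed and the answers of earlier
rounds. A query consists of a worker $i$, a vector $v\in\R^d$, and a map
$\Phi$ on invertible matrices satisfying
\begin{equation}\label{eq:equiv}
\Phi(OMO^\top)=O\,\Phi(M)\,O^\top\quad\text{for all orthogonal }O .
\end{equation}
The answer is $\Phi(R_i)v$. Computation is unrestricted and exact. The
\emph{cost} of a protocol is $k$ plus the largest number of queries it can
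make, so it counts the vectors that the server receives.

Condition \eqref{eq:equiv} allows $R_i^{\pm1}v$ and $R_i^{\pm\top}v$, and
$f(A_i)v$ for any function $f$. Thus a local gradient, a local Newton step,
a proximal step, or any number of local gradient descent steps takes one
query. So does a row of a Gaussian sketch of $X_i$, which is a multiple of
$R_i^\top g$ in distribution. The sketched estimator $\hat\theta_i$ of
\cite{ygsl} also takes one query, since it equals $\hal_i+R_i^{-1}v$ for a
random $v$ whose law depends only on $d$, the sketch size and
$L_i(\hal_i)$.

A protocol is \emph{$\e$-accurate} for $(k,d,\Delta)$ if its output $\hal$
satisfies
\begin{equation}
\E[L(\hal)]-L(\hal_*)\le\e\,L(\hal_*)
\end{equation}
for every partitioned design with $D-d\le\Delta$ and every $Y$.

\section{Main Results}

We begin with the known loss of averaging. Let $\bar\theta$ be the average
of the estimators $\hat\theta_i$ built from Gaussian sketches with $m$ rows.

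\begin{theorem}[\cite{ygsl}]\label{thm:prior}
Suppose $Y=X\al_*+E$, where $E$ has i.i.d.\ entries of mean zero and
variance $\sigma^2$. For $p\ge m>d+1$,
\begin{equation}
\E[L(\bar\theta)]-\E[L(\hal_*)]
=\sigma^2\frac{p-d}{m-d-1}\,D+\sigma^2(D-d).
\end{equation}
\end{theorem}

In that setting an $\e$-accurate protocol has expected excess loss at most
$\e(n-d)\sigma^2$, so a polynomially small $\e$ removes both terms. We show
that the cost of doing so in $T$ rounds is
\begin{equation}
Q_*(T)=k+\min\Big\{d,\ k^{2/3}\Delta^{1/3}+\frac{\Delta}{T^2}\Big\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $T\ge1$, $0<\e\le1/10$ and $\ell=C\log(k(d+\Delta)/\e)$. There is an
$\e$-accurate protocol with $O(\ell^2T)$ rounds and cost
$O(\ell^6Q_*(T))$. It uses polynomially many arithmetic operations.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $d\ge1$, $\Delta\ge0$ and $T\ge1$. Every $\frac1{10}$-accurate
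protocol with at most $T$ rounds satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item Its cost is at least $c\,Q_*(T)$.
\item If no worker ever receives more than $q\ge1$ queries in total, then
$q\ge c\min\{d,\ \Delta^{1/3}+\Delta/T^2\}$.
\end{enumerate}
\end{theorem}

Ignoring logarithmic factors, which we have not optimized, the two
theorems have four consequences.
\begin{itemize}
\item[(i)] Full OLS accuracy is available at the cost of averaging, namely
$k$ vectors, if and only if $\min\{d,\Delta\}\lesssim k$. So the divergence
may grow linearly with the number of workers at no extra cost per worker.
\item[(ii)] With few rounds, the optimal cost is $k+\min\{d,\Delta\}$. The
divergence takes the place of the dimension as the size of the sketch.
\item[(iii)] With unrestricted rounds, the optimal cost is
$k+\min\{d,k^{2/3}\Delta^{1/3}\}$. It is reached in $1+(\Delta/k)^{1/3}$
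rounds.
\item[(iv)] A protocol that gives all workers the same number of queries
has cost at least $ck\min\{d,\Delta^{1/3}\}$. This covers equal sketch
sizes, and the usual forms of gradient methods, ADMM, DANE and GIANT.
Unequal sketch sizes are therefore necessary for the optimal cost.
\end{itemize}

For a concrete comparison, take $k=\sqrt d$ and $\Delta=d$. Then
sketch-and-precondition uses about $d$ vectors, the best protocol with
equal loads uses about $d^{5/6}$, and the optimum is about $d^{2/3}$.

\begin{remark}
The preconditioner in Theorem \ref{thm:upper} can be built from local
sketches. Suppose worker $i$ factors a matrix $\tilde A_i$ with
$\frac12A_i\preceq\tilde A_i\preceq2A_i$. These matrices have divergence
measure at most $4D$, and a preconditioner for their average serves for
$A$ with a loss of a factor $4$ in the condition number. The theorem then
holds with $4D$ in place of $\Delta$.
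\end{remark}

\section{Proof Sketches}

This section derives both theorems from claims that are proved in full in
the appendices.

\subsection{Theorem \ref{thm:upper}}

We find a small subspace outside of which $H$ is a good preconditioner, and
treat that subspace separately. This two-level form comes from balancing
domain decomposition \cite{mandel}. Exchanging sampled vectors for
condition number comes from Koutis, Miller and Peng \cite{kmp}. Applied
with one subset as the base, their sampling involves
$\tr(A_j^{-1}X^\top X)\approx kD$ and leads to cost $kD^{1/3}$. Step 2
below replaces $kD$ by $D-d$.

Fix a parameter $\lambda\ge1$. The server first obtains $b$ with $k$
queries. One \emph{run} has four steps.

\medskip\noindent\textbf{Step 1: a reference worker.}
Draw $j$ uniformly. By \eqref{eq:J} and Markov's inequality, with
probability at least $3/4$,
\begin{equation}\label{eq:ref}
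J(A_j,A)+\frac1k\sum_iJ(A_i,A_j)\le12\Delta .
\end{equation}

\noindent\textbf{Step 2: sketches of differences.}
Define
\begin{equation}\label{eq:FG}
F_i=A_j^{-1}(R_i-R_j)^\top,\qquad G_i=R_i^{-1}-R_j^{-1}.
\end{equation}
A vector $F_ig$ or $G_ig$ takes $O(1)$ queries to workers $i$ and $j$. The
server collects $O(k+\ell^2\Delta/\lambda)$ such vectors, and stores a
basis of their span in $Z\in\R^{d\times N}$. With a suitable number of
vectors from each worker (Claim~\ref{cl:subspace}),
\begin{equation}\label{eq:subspace}
y^\top Hy\le10\lambda\;y^\top A^{-1}y
\qquad\text{whenever }Z^\top y=0 .
\end{equation}

\noindent\textbf{Step 3: the small problem.}
Computing $Z^\top AZ$ directly would take $kN$ queries. Using
$O(\ell^3(k+N))$ queries in $O(\ell)$ rounds, the server instead finds a
matrix $M$ with (Claim~\ref{cl:coarse})
\begin{equation}\label{eq:coarse}
\tfrac12Z^\top AZ\preceq M\preceq3Z^\top AZ .
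\end{equation}

\noindent\textbf{Step 4: iteration.}
Let $K=\frac12ZM^{-1}Z^\top$, with $K=0$ if $N=0$. Let
$h=\lceil3\log(2+\Delta)\rceil$ and
\begin{equation}\label{eq:P}
P=K+(I-KA)^hH(I-AK)^h .
\end{equation}
Then $\frac16A^{-1}\preceq P\preceq19\lambda A^{-1}$
(Claim~\ref{cl:precond}). Run conjugate gradients on $A\al=b$ with
preconditioner $P$, starting from $\bal$. After $t$ iterations the excess
loss has been multiplied by at most $4\exp(-ct/\sqrt\lambda)$. The initial
excess loss is at most $\Delta L(\hal_*)$ (Claim~\ref{cl:start}), so
$O(\ell\sqrt\lambda)$ iterations bring it below $\frac\e2L(\hal_*)$. Each
iteration takes $O(\ell)$ rounds of $k$ queries.

\medskip
Thus with probability at least $1/2$ a run succeeds, using
$O(\ell^2\sqrt\lambda)$ rounds and
$O(\ell^5(k\sqrt\lambda+\Delta/\lambda))$ queries. Perform
$\lceil\ell\rceil$ independent runs in parallel, and abort any that exceeds
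this budget. Among their outputs and $\bal$, return the point with the
smallest loss. It is found by comparing $\al^\top A\al-2b^\top\al$, at $k$
queries per point. The expected excess loss is at most
$(\e/2+2^{-\ell}\Delta)L(\hal_*)\le\e L(\hal_*)$.

Taking $\sqrt\lambda=\min\{T,\max\{1,(\Delta/k)^{1/3}\}\}$ gives cost
$O(\ell^6(k+k^{2/3}\Delta^{1/3}+\Delta/T^2))$. Alternatively, skip Step 2
and take $Z=I_d$ and $\lambda=1$. Then \eqref{eq:subspace} holds trivially
and the cost is $O(\ell^4(k+d))$. The better of the two choices proves the
theorem.

\subsection{Theorem \ref{thm:lower}}

We prove the following statement, for any $1\le s\le k$ and real $q\ge1$.
\begin{quote}
$(\ast)$ Suppose a protocol has at most $T$ rounds and sends at most $sq$
queries in total to workers $1,\dots,s$. If $Csq\le d$ and
$Csq\min\{T,q\}^2\le\Delta$, then it is not $\frac1{10}$-accurate.
\end{quote}
For a protocol of cost $Q\ge k$, take $s=k$ and $q=Q/k$. Accuracy then
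forces either $Q>d/C$, or both $QT^2>\Delta/C$ and $Q^3>k^2\Delta/C$. This
is part (a). Part (b) is the case $s=1$.

The hard instance gives independent problems to different workers, as is
usual for finite sums \cite{ws}. Rotation invariance has been used to bound
the number of matrix--vector products \cite{bhsw}, and to reduce to block
Krylov methods when the dimension exceeds the square of that number
\cite{chewi}. Here we need to bound the number of \emph{rounds} while the
number of products is a constant fraction of the dimension.
Claim~\ref{cl:main} does this.

\medskip\noindent\textbf{The instance.}
For large constants $C_1$ and $C_2$, chosen in that order, put
\begin{equation}
w=C_1\min\{T,q\},\qquad r=\lceil C_2q\rceil\ge w,\qquad
\kappa=\frac{w^2-1}4,\qquad \zeta^2=\frac{\kappa k^2}{k-1}.
\end{equation}
Identify $\CC^r$ with $\R^{2r}$, fix a unit vector $e\in\CC^r$, and draw
independent Haar unitary matrices $U_1,\dots,U_s$ of size $r$. Write
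$\al=(z_1,x_1,\dots,z_s,x_s,\al_0)$ with $z_a,x_a\in\CC^r$ and
$\al_0\in\R^{d-4sr}$. The matrix $R_i$ is block diagonal. It is the
identity on $\al_0$, and on $(z_a,x_a)$ it is
\begin{equation}\label{eq:instance}
\begin{pmatrix}I&-\zeta U_a\\0&I\end{pmatrix}\ \text{ if }a=i,
\qquad
\begin{pmatrix}I&-\zeta I\\0&I\end{pmatrix}\ \text{ if }a\ne i .
\end{equation}
Let $X_i$ be $R_i$ followed by $p-d$ zero rows. For $i\le s$, the vector
$Y_i$ equals $\zeta e$ in the rows of $z_i$. All other labels are zero.

This instance has $D-d\le4srw^2$ (Claim~\ref{cl:instance}). It is therefore
admissible under the hypotheses of $(\ast)$. The same claim shows that the
opening reports do not depend on the unitaries, and that a query to worker
$i$ can be answered with one product with $U_i$ followed by one with
$U_i^*$.

\medskip\noindent\textbf{Reduction to estimation.}
Let $\tau=(w-1)/(w+1)$, and define the Poisson kernel
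\begin{equation}\label{eq:poisson}
\cP(U)=(I-\tau U)^{-1}+(I-\tau U^*)^{-1}-I .
\end{equation}
Put $y_i=\cP(U_i)e$ and $\hat y_i=w\,(e-(I-U_i)x_i)$, where $x_i$ is a
block of the output $\hal$. Then (Claim~\ref{cl:loss})
\begin{equation}\label{eq:loss}
\E[L(\hal_*)]=\frac{ks\kappa}{w},\qquad
L(\hal)-L(\hal_*)\ge\frac{k\kappa}{w^2}\sum_{i=1}^s\|\hat y_i-y_i\|^2 .
\end{equation}

Let $q_i$ be the number of queries to worker $i$. At least half of the
indices $i\le s$ have $\E q_i\le2q$. Fix one of them, and let $\cE$ be the
event $q_i\le1000q$, so that $\Pr(\cE^c)\le1/500$.

Reveal the random seed and all the other unitaries, and simulate the
protocol using products with $U_i$ and $U_i^*$. Stop before any round that
would bring the number of queries to worker $i$ above $1000q$. If the
simulation finishes, compute one more product, $U_ix_i$. This takes at most
$2001q$ products in at most $2001\min\{T,q\}$ batches. Let $\cH$ be
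everything observed. It determines whether $\cE$ occurs, and on $\cE$ it
determines $\hat y_i$. Hence
\begin{equation}\label{eq:mmse}
\E\|\hat y_i-y_i\|^2\ \ge\
\E\big[\mathbf 1_{\cE}\|y_i\|^2\big]-\E\big\|\E[y_i\mid\cH]\big\|^2 .
\end{equation}
The first term is at least $w/2-2w/\sqrt{500}\ge0.4w$
(Claim~\ref{cl:moments}). The second is at most $C\min\{T,q\}$, with $C$
independent of $C_1$ and $C_2$, once $C_2$ is large
(Claim~\ref{cl:main}). For large $C_1$, the right side of \eqref{eq:mmse}
is thus at least $w/4$. Substituting into \eqref{eq:loss},
\begin{equation}
\E[L(\hal)]-\E[L(\hal_*)]\ge\frac{k\kappa}{w^2}\cdot\frac s2\cdot\frac w4
=\frac18\,\E[L(\hal_*)] .
\end{equation}
So the protocol is not $\frac1{10}$-accurate, which proves $(\ast)$ and the
theorem.

\appendix

\section{Supporting Claims for Theorem \ref{thm:upper}}

Every failure probability below is at most $e^{-\ell}$ times a fixed
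polynomial in $k$, $d$, $\Delta$ and $\ell$. We take the constant in $\ell$
large enough that these probabilities sum to at most $1/4$ over a run.
This is the meaning of ``with high probability''.

\begin{claim}\label{cl:start}
For every $Y$, we have $L(\bal)-L(\hal_*)\le\Delta L(\hal_*)$.
\end{claim}
\begin{proof}
Let $\rho_i=Y_i-X_i\hal_*$. Since $\sum_iX_i^\top\rho_i=0$,
\[
R(\bal-\hal_*)=\frac1k\sum_iR(A_i^{-1}-A^{-1})X_i^\top\rho_i .
\]
Expanding the square gives
$\|R(A_i^{-1}-A^{-1})X_i^\top\|_F^2=J(A_i,A)$. By Cauchy--Schwarz,
\[
k\|R(\bal-\hal_*)\|^2\le\frac1k\sum_iJ(A_i,A)\cdot\sum_i\|\rho_i\|^2 .
\]
Now use \eqref{eq:normal} and \eqref{eq:J}.
\end{proof}

\begin{claim}\label{cl:sample}
Let $B_1,\dots,B_k$ have the same number of rows, at most $d$. Let
$\Lambda\succ0$ and $\Sigma=\Lambda+\frac1k\sum_iB_iB_i^\top$. Choose
positive integers $m_i\ge C\ell^2\tr(B_i^\top\Sigma^{-1}B_i)/k$, draw
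independent $g_{it}$, and put
\[
\hat\Sigma=\Lambda+\frac1k\sum_{i=1}^k\frac1{m_i}\sum_{t=1}^{m_i}
(B_ig_{it})(B_ig_{it})^\top .
\]
With probability at least $1-(d+\sum_im_i)e^{-\ell}$, the following hold:
\begin{enumerate}[label=(\alph*)]
\item $\frac12\Sigma\preceq\hat\Sigma\preceq\frac32\Sigma$.
\item If $y$ is orthogonal to every $B_ig_{it}$, then
$\frac1k\sum_i\|B_i^\top y\|^2\le y^\top\Lambda y$.
\end{enumerate}
\end{claim}
\begin{proof}
For (a), a congruence reduces to the case $\Sigma=I$. By Gaussian
concentration, $\|B_ig\|^2\le6\ell\|B_i\|_F^2$ except with probability
$e^{-\ell}$. Replace each sample that violates this bound by zero. Every
random summand now has norm at most $\eta=6/(C\ell)$.

For a unit vector $u$, Cauchy--Schwarz shows that the discarded event
contributes at most $\sqrt{3e^{-\ell}}\le0.1$ to $\E(u^\top g)^2$. So the
modified sum, including $\Lambda$, has mean between $0.9I$ and $I$. Split
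$\Lambda$ into equal deterministic summands of norm at most $\eta$.

The matrix Chernoff bound \cite[Theorem 1.1]{tropp} says that a sum of
independent positive semidefinite matrices of norm at most $\eta$, with
such a mean, lies between $\frac12I$ and $\frac32I$ except with probability
$2de^{-c/\eta}$. For large $C$ this is at most $de^{-\ell}$, which proves
(a). For (b), note that
$\frac12y^\top\Sigma y\le y^\top\hat\Sigma y=y^\top\Lambda y$.
\end{proof}

\begin{claim}\label{cl:norm}
From $O(\ell)$ independent copies of $\|Bg\|^2$, or of $(g'^\top Bg)^2$
with $g'$ independent of $g$, one can estimate $\|B\|_F^2$ within a factor
$2$ with probability at least $1-e^{-\ell}$.
\end{claim}
\begin{proof}
Both variables have mean $\|B\|_F^2$ and second moment at most
$9\|B\|_F^4$. By Chebyshev's inequality, an average of constantly many
copies is within a factor $2$ with probability at least $3/4$. Take the
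median of $O(\ell)$ such averages.
\end{proof}

\begin{claim}\label{cl:subspace}
Assume \eqref{eq:ref}. With high probability, $O(k\ell+\ell^2\Delta/\lambda)$
queries in $O(1)$ rounds yield $Z$ satisfying \eqref{eq:subspace}, with
$N=O(k+\ell^2\Delta/\lambda)$.
\end{claim}
\begin{proof}
Let $\phi_i=\|R_jF_i\|_F^2=\|R_iR_j^{-1}-I\|_F^2$ and
$\gamma_i=\|RG_i\|_F^2$. We have $RG_i=(RR_i^{-1}-I)-(RR_j^{-1}-I)$. So
Lemma~\ref{lem:align}, \eqref{eq:J} and \eqref{eq:ref} give
\begin{equation}\label{eq:weights}
\frac1k\sum_i\phi_i\le12\Delta,\qquad \frac1k\sum_i\gamma_i\le26\Delta .
\end{equation}

Estimate all these numbers by Claim~\ref{cl:norm}. A copy of
$\|R_jF_ig\|^2$ takes $O(1)$ queries. For $\gamma_i$ use
$(\xi^\top G_ig)^2$, where $\xi=k^{-1/2}\sum_aR_a^\top g_a$ has the law of
$R^\top g'$. Each $\xi$ takes $k$ queries, but the same $O(\ell)$ copies
serve for all $i$. The estimates thus take $O(k\ell)$ queries in total.

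Apply Claim~\ref{cl:sample} twice with fresh samples. First take
$B_i=F_i$ and $\Lambda=\lambda A_j^{-1}$, so that
$\tr(B_i^\top\Sigma^{-1}B_i)\le\phi_i/\lambda$. Then take $B_i=G_i$ and
$\Lambda=\lambda A^{-1}$, so that this trace is at most $\gamma_i/\lambda$.
The server need not know $\Lambda$, since it keeps only the span of the
samples. By \eqref{eq:weights}, sample sizes chosen from the estimates add
up to $O(k+\ell^2\Delta/\lambda)$.

Now let $Z^\top y=0$ and $v=A_j^{-1}y$, so that
$y^\top v=\|R_jv\|^2=\|R_j^{-\top}y\|^2$. Claim~\ref{cl:sample}(b) gives
\begin{equation}\label{eq:two}
\frac1k\sum_i\|(R_i-R_j)v\|^2\le\lambda\,y^\top v,\qquad
\frac1k\sum_i\|G_i^\top y\|^2\le\lambda\,y^\top A^{-1}y .
\end{equation}
The first inequality implies
\[
v^\top Av=\frac1k\sum_i\|R_iv\|^2\le2(1+\lambda)\,y^\top v
\le4\lambda\,y^\top v .
\]
Together with $(y^\top v)^2\le(v^\top Av)(y^\top A^{-1}y)$, this gives
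$y^\top v\le4\lambda\,y^\top A^{-1}y$. The second inequality in
\eqref{eq:two} then yields
\[
y^\top Hy=\frac1k\sum_i\|G_i^\top y+R_j^{-\top}y\|^2
\le2\lambda\,y^\top A^{-1}y+2y^\top v\le10\lambda\,y^\top A^{-1}y .
\qedhere
\]
\end{proof}

\begin{claim}\label{cl:coarse}
Assume \eqref{eq:ref}, and let $Z\in\R^{d\times N}$ have rank $N$. With
high probability, $O(\ell^3(k+N))$ queries in $O(\ell)$ rounds yield $M$
satisfying \eqref{eq:coarse}.
\end{claim}
\begin{proof}
We use iterative sampling \cite{lmp} with block leverage scores
\cite{ghadiri}. Let $W=Z^\top AZ$ and $W_j=Z^\top A_jZ$. The server obtains
$W_j$ with $N$ queries. Since $\|R_iv\|^2\le2(1+\phi_i)\|R_jv\|^2$ for all
$v$, \eqref{eq:weights} gives
\[
W_j/k\preceq W\preceq\mu_0W_j,\qquad \mu_0=2+24\Delta .
\]
With $\mu_t=2^{-t}\mu_0$ and $\Sigma_t=W+\mu_tW_j$, we construct $M_t$ such
that $\frac12\Sigma_t\preceq M_t\preceq\frac32\Sigma_t$. Start with
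$M_0=\mu_0W_j$.

Given $M_t$, we have $\frac12\Sigma_{t+1}\preceq M_t\preceq3\Sigma_{t+1}$.
Put $B_i=Z^\top R_i^\top$, so that $W=\frac1k\sum_iB_iB_i^\top$ and a
sample $B_ig$ takes one query. Then
\[
\tr(B_i^\top\Sigma_{t+1}^{-1}B_i)\le3\|M_t^{-1/2}B_i\|_F^2,\qquad
\frac1k\sum_i\|M_t^{-1/2}B_i\|_F^2=\tr(M_t^{-1}W)\le2N .
\]
Estimate these Frobenius norms by Claim~\ref{cl:norm}. Then
Claim~\ref{cl:sample}(a), with $\Lambda=\mu_{t+1}W_j$, provides
$M_{t+1}=\hat\Sigma$. This stage takes two rounds and $O(k\ell+\ell^2N)$
queries. After $O(\ell)$ stages $\mu_t\le1/k$, so that
$W\preceq\Sigma_t\preceq2W$. Take $M=M_t$.
\end{proof}

\begin{claim}\label{cl:precond}
If \eqref{eq:subspace} and \eqref{eq:coarse} hold, then
$\frac16A^{-1}\preceq P\preceq19\lambda A^{-1}$.
\end{claim}
\begin{proof}
Put $K'=RKR^\top$, $H'=RHR^\top$ and $W=(I-K')^h$. Then
$RPR^\top=K'+WH'W$. Let $\mathcal Z$ be the range of $RZ$. By
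\eqref{eq:coarse}, $K'$ vanishes on $\mathcal Z^\perp$ and has eigenvalues
in $[1/6,1]$ on $\mathcal Z$. So $W$ is the identity on $\mathcal Z^\perp$
and has norm at most $(5/6)^h$ on $\mathcal Z$.

By \eqref{eq:H}, $RPR^\top\succeq K'+W^2\succeq\frac16I$. For the upper
bound, let $u\in\mathcal Z^\perp$. Then \eqref{eq:subspace} applies to
$y=R^\top u$ and gives $u^\top H'u\le10\lambda\|u\|^2$. Hence
\[
\|H'^{1/2}W\|\le\sqrt{10\lambda}+\sqrt{1+\Delta}\,(5/6)^h
\le\sqrt{10\lambda}+1 ,
\]
and $\|RPR^\top\|\le1+(\sqrt{10\lambda}+1)^2\le19\lambda$.
\end{proof}

\section{Proof of Lemma \ref{lem:align}}

The matrix $M=R_BR_{B'}^{-1}$ is triangular with positive diagonal.
Therefore
\[
\tr M+\tr M^{-1}=\sum_{t=1}^d\Big(M_{tt}+\frac1{M_{tt}}\Big)\ge2d .
\]
Also $\|M\|_F^2=\tr(BB'^{-1})$ and $\|M^{-1}\|_F^2=\tr(B'B^{-1})$. It
follows that
\[
\|M-I\|_F^2+\|M^{-1}-I\|_F^2
=J(B,B')+4d-2(\tr M+\tr M^{-1})\le J(B,B').
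\]
This proves the lemma.

\section{Supporting Claims for Theorem \ref{thm:lower}}

\begin{claim}\label{cl:instance}
The instance \eqref{eq:instance} has $D-d\le4srw^2$. Its opening reports do
not depend on the unitaries. A query to worker $i\le s$ can be answered
with one product with $U_i$ followed by one with $U_i^*$. Queries to other
workers need no products.
\end{claim}
\begin{proof}
As a real matrix, $R_i$ is upper triangular with unit diagonal, so it is
the Cholesky factor of $A_i$. Block $a$ of $R_iR_j^{-1}$ is the identity
unless exactly one of $i,j$ equals $a$. In that case its upper right corner
is $\pm\zeta(I-U_a)$, whose squared Frobenius norm as a real matrix is at
most $8r\zeta^2$. There are $2(k-1)$ such pairs for each $a$. Since
$\tr(A_iA_j^{-1})=\|R_iR_j^{-1}\|_F^2$,
\[
D-d\le s\cdot\frac{2(k-1)}{k^2}\cdot8r\zeta^2=16sr\kappa\le4srw^2 .
\]

For $i\le s$, the local solution has $z_i=\zeta e$ and all other blocks
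zero. For $i>s$ it is zero. Every local loss is zero.

Let $R_0$ be the matrix \eqref{eq:instance} with every $U_a$ replaced by
$I$, so that $R_i=R_0$ for $i>s$. For $i\le s$, let $O_i$ act as $U_i^*$ on
$x_i$ and as the identity elsewhere. Then $R_i=O_iR_0O_i^\top$. By
\eqref{eq:equiv}, $\Phi(R_i)v=O_i\Phi(R_0)O_i^\top v$.
\end{proof}

In the remaining claims, $U$ is a Haar unitary of size $r$,
$1<w\le r$, $\tau=(w-1)/(w+1)$, and $\cP=\cP(U)$. For $|\omega|=1$,
\begin{equation}\label{eq:scalar}
\cP(\omega)=\sum_{t\in\mathbb Z}\tau^{|t|}\omega^t
=\frac{1-\tau^2}{|1-\tau\omega|^2}=\frac{w}{1+\kappa|1-\omega|^2},
\end{equation}
where the last step uses $\kappa=(w^2-1)/4=\tau/(1-\tau)^2$. In particular
$0\preceq\cP\preceq wI$. The law of $U$ is invariant under multiplication
by a phase. So $\E U^t=0$ for $t\ne0$, and $\E\cP=I$.

\begin{claim}\label{cl:loss}
The relations \eqref{eq:loss} hold.
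\end{claim}
\begin{proof}
The loss is $k\|\al_0\|^2$ plus one term for each block. Dropping the block
index, that term is
\[
k\|x\|^2+(k-1)\|z-\zeta x\|^2+\|z-\zeta(Ux+e)\|^2 .
\]
Its minimum over $z$ is $k\varphi(x)$, where
\[
\varphi(x)=\|x\|^2+\kappa\|\rho(x)\|^2,\qquad \rho(x)=e-(I-U)x .
\]
This is a ridge regression. By \eqref{eq:scalar}, its minimizer $x_*$
satisfies
\[
\rho(x_*)=\big(I+\kappa(I-U)(I-U)^*\big)^{-1}e=\frac{\cP e}{w},\qquad
\varphi(x_*)=\frac{\kappa}{w}\,e^*\cP e .
\]
Since $\E\cP=I$, the first relation follows. The second follows from
\[
\varphi(x)-\varphi(x_*)=\|x-x_*\|^2+\kappa\|\rho(x)-\rho(x_*)\|^2
\ge\frac{\kappa}{w^2}\|w\rho(x)-\cP e\|^2 . \qedhere
\]
\end{proof}

\begin{claim}\label{cl:moments}
We have $\E(\tr\cP)^2\le2r^2$ and $\E(e^*\cP e)^2\le4$. For every event
$\cE$,
\[
\E\big[\mathbf 1_{\cE}\|\cP e\|^2\big]\ge\frac w2-2w\sqrt{\Pr(\cE^c)} .
\]
\end{claim}
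\begin{proof}
The variables $\tr U^t$, $t\in\mathbb Z$, are orthogonal by phase
invariance. For $t\ne0$ it is known that $\E|\tr U^t|^2=\min\{|t|,r\}$
\cite{de}. Hence
\[
\E(\tr\cP)^2\le r^2+\frac{2r\tau^2}{1-\tau^2}\le r^2+rw\le2r^2 .
\]
By conjugation invariance we may replace $e$ by a uniform unit vector.
Since $\cP\succeq0$, this gives
\[
\E(e^*\cP e)^2=\frac{\E[(\tr\cP)^2+\tr(\cP^2)]}{r(r+1)}\le4 .
\]
Next,
$\E\|\cP e\|^2=\sum_t\tau^{2|t|}=\frac{w^2+1}{2w}\ge\frac w2$. Finally
$\|\cP e\|^2\le w\,e^*\cP e$, so by Cauchy--Schwarz the event $\cE^c$
contributes at most $2w\sqrt{\Pr(\cE^c)}$ to this expectation.
\end{proof}

\begin{claim}\label{cl:batch}
There is an absolute constant $c_0\in(0,1/2)$ with the following property.
Let $\Omega$ be a Haar unitary of size $\nu\ge r/2$, let $\Pi$ be a fixed
orthogonal projection of rank at most $c_0r$, and let $\Gamma$ be
$\Omega\Pi$ or $\Pi\Omega$. For any fixed matrix $\Xi$ with
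$\|\Xi\|\le\tau$ and fixed vectors $a,f$,
\[
\E\big|a^*\Gamma(I-\Xi\Gamma)^{-1}f\big|^2\le\frac Cr\|a\|^2\|f\|^2 .
\]
\end{claim}
\begin{proof}
Let $\psi(\Omega)=a^*\Gamma(I-\Xi\Gamma)^{-1}f$. Its complex conjugate is
$f^*\Gamma^*(I-\Xi^*\Gamma^*)^{-1}a$, so we may assume $\Gamma=\Omega\Pi$.
The Neumann series and phase invariance give $\E\psi=0$. The differential
of $\psi$ is
\[
a^*(I-\Gamma\Xi)^{-1}\,(d\Omega)\,\Pi\,(I-\Xi\Gamma)^{-1}f .
\]
Let $\beta=\|\Pi\Xi\Omega\Pi\|\le\tau$. For $t\ge1$, both $(\Gamma\Xi)^t$
and $(\Xi\Gamma)^t$ have norm at most $\beta^{t-1}$. So each of the two
inverses has norm at most $2/(1-\beta)$.

Haar measure satisfies the Poincar\'e inequality
$\operatorname{Var}\psi\le\frac C\nu\E\|\nabla\psi\|^2$ in the
Hilbert--Schmidt metric, a consequence of its logarithmic Sobolev
inequality \cite{mm}. Applying it to the real and imaginary parts,
\[
\E|\psi|^2\le\frac Cr\|a\|^2\|f\|^2\;\E(1-\beta)^{-4}.
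\]

It remains to bound the last expectation. The unit sphere in the range of
$\Pi$ has a $\frac14$-net with at most $9^{2c_0r}$ points, and $\beta$ is
at most twice the maximum of $|u^*\Xi\Omega v|$ over $u,v$ in the net. Each
of these numbers exceeds $1/4$ with probability at most $(15/16)^{\nu-1}$,
because $\Omega v$ is uniform on the complex sphere. For small $c_0$ we get
$\Pr(\beta>1/2)\le2e^{-r/50}$. Also
$(1-\beta)^{-1}\le(1-\tau)^{-1}\le w\le r$ always. Therefore
\[
\E(1-\beta)^{-4}\le16+2r^4e^{-r/50}\le C . \qedhere
\]
\end{proof}

\begin{claim}\label{cl:main}
Suppose a deterministic algorithm makes at most $c_0r$ products with $U$
and $U^*$, in at most $t$ adaptive batches. Each batch uses only $U$ or
only $U^*$. Then its transcript $\cH$ satisfies
\[
\E\big\|\E[\cP e\mid\cH]\big\|^2\le1+Ct .
\]
\end{claim}
\begin{proof}
The conditional expectations of $\cP e$ after successive batches form a
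martingale starting at $e$. Its increments are orthogonal, so it suffices
to bound the second moment of each by a constant. Let $\cH_0$ and $\cH_1$
be the transcripts before and after a given batch.

\medskip\noindent\textbf{The posterior mean.}
The transcript $\cH_0$ determines a subspace $V$ with $\dim V\le c_0r$ on
which $U$ is known. Put $W=UV$ and $U_0=U\Pi_V$, where $\Pi_V$ is the
orthogonal projection onto $V$. Given $\cH_0$, the matrix $\Omega=U-U_0$ is
a uniformly distributed isometry from $V^\perp$ onto $W^\perp$. This follows
by induction. Each batch reveals a uniform isometry, or its adjoint, on a
subspace fixed by the past, and leaves it uniform between the orthogonal
complements.

We have $\|U_0+\omega\Omega\|\le1$ for $|\omega|\le1$. So
$(I-\tau U_0-\tau\omega\Omega)^{-1}$ is analytic in $\omega$ on the closed
unit disk. Multiplying $\Omega$ by a phase preserves its conditional law,
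and the mean value property gives
\begin{equation}\label{eq:posterior}
\E[(I-\tau U)^{-1}\mid\cH_0]=(I-\tau U_0)^{-1}=:\cG_0 .
\end{equation}
Consequently $\cP_0:=\E[\cP\mid\cH_0]$ satisfies
\[
\cP_0=\cG_0+\cG_0^*-I=\cG_0^*(I-\tau^2\Pi_V)\cG_0
=\cG_0(I-\tau^2\Pi_W)\cG_0^* .
\]
For any vectors $u$ and $v$, it follows that
\begin{equation}\label{eq:flux}
\|\Pi_{W^\perp}\cG_0^*u\|^2\le u^*\cP_0u,\qquad
\|\Pi_{V^\perp}\cG_0v\|^2\le v^*\cP_0v .
\end{equation}

\noindent\textbf{One batch.}
Define $\cG_1$ and $\cP_1$ from $\cH_1$ in the same way. The batch changes
$U_0$ to $U_0+\Gamma$. Here $\Gamma=\Omega\Pi$ for products with $U$ and
$\Gamma=\Pi\Omega$ for products with $U^*$, where $\Pi$ is a projection of
rank at most $c_0r$ determined by $\cH_0$.

Let $\Xi=\tau\Pi_{V^\perp}\cG_0\Pi_{W^\perp}$. We check that
$\|\Xi\|\le\tau$. If $z\in W^\perp$ and $x=\cG_0z$, then $x=z+\tau U_0x$ is
an orthogonal sum. So $\|x\|^2=\|z\|^2+\tau^2\|\Pi_Vx\|^2$, which gives
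$\|\Pi_{V^\perp}x\|\le\|z\|$.

Put $a=\Pi_{W^\perp}\cG_0^*u$ and $f=\Pi_{V^\perp}\cG_0v$. The resolvent
identity $\cG_1=\cG_0+\tau\cG_0\Gamma\cG_1$ gives
$\Pi_{V^\perp}\cG_1v=(I-\Xi\Gamma)^{-1}f$, and then
\[
u^*(\cG_1-\cG_0)v=\tau\,a^*\Gamma(I-\Xi\Gamma)^{-1}f .
\]
Identify $V^\perp$ and $W^\perp$ with $\CC^\nu$, where
$\nu=r-\dim V\ge r/2$. By Claim~\ref{cl:batch} and \eqref{eq:flux},
\begin{equation}\label{eq:entry}
\E\big[\,|u^*(\cG_1-\cG_0)v|^2\mid\cH_0\big]
\le\frac Cr\,(u^*\cP_0u)(v^*\cP_0v).
\end{equation}

\noindent\textbf{Conclusion.}
Sum \eqref{eq:entry} over $u$ in an orthonormal basis with $v=e$, and then
over $v$ with $u=e$. This bounds both terms of
$(\cP_1-\cP_0)e=(\cG_1-\cG_0)e+(\cG_1-\cG_0)^*e$, and gives
\[
\E\|(\cP_1-\cP_0)e\|^2\le\frac Cr\,\E\big[\tr\cP_0\cdot e^*\cP_0e\big]
\le\frac Cr\sqrt{\E(\tr\cP)^2\;\E(e^*\cP e)^2}\le C .
\]
The second inequality uses Cauchy--Schwarz and conditional Jensen, and the
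third uses Claim~\ref{cl:moments}.
\end{proof}

\end{document}
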